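\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title{Short Proofs for Anisotropic Total Variation Regularized $L^1$-Approximation of 2D Bar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choksi, van Gennip and Oberman characterized by a vector field the signals that are left unchanged by anisotropic total variation regularized $L^1$-approximation. They deduced that a 2D bar code with smallest length scale $\omega$ is the unique minimizer when the fidelity parameter exceeds $4/\omega$. We give short, independent proofs of both results. The characterization, with or without a blurring operator, comes from one application of the Hahn--Banach theorem in $L^1$. The recovery of bar codes is the triangle inequality for a finite difference seminorm, and needs no vector field. We also show that the published extension of the threshold $4/\omega$ to arbitrary convolution kernels is false, and we prove a corrected version.
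\end{abstract}

\section{Introduction}

This article concerns the variant of the Rudin--Osher--Fatemi model \cite{ROF} which Choksi, van Gennip and Oberman \cite{CGO} proposed for restoring 2D bar codes. Its regularizing term is the anisotropic total variation
\begin{equation}\label{eq:J}
J(u):=\int_{\R^2}|u_x|+|u_y|:=\sup\left\{\int_{\R^2}u\,\dvg v:\ v\in C_c^1(\R^2;\R^2),\ |v_1|\le1,\ |v_2|\le 1\right\}.
\end{equation}
All function spaces are over $\R^2$, we write $\|\cdot\|_q$ for the $L^q$ norm, and $BV$ consists of the $u\in L^1$ with $J(u)<\infty$. For a signal $f\in L^1$ and a fidelity parameter $\lambda\ge0$, the functionals of \cite{CGO} are the following.
\begin{itemize}
\item \emph{Denoising}:
\[
F_1(u):=J(u)+\lambda\|u-f\|_1,\qquad u\in BV.
\]
\item \emph{Binary denoising}: the restriction $\overline{F_1}$ of $F_1$ to $BV(\R^2;\{0,1\})$, and its convex reformulation
\[
F_2(u):=J(u)+\lambda\int_{\R^2}\big(|1-f|-|f|\big)\,u,\qquad u\in BV(\R^2;[0,1]).
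\]
\item \emph{Deblurring}:
\[
F_3(u):=J(u)+\lambda\|Ku-f\|_1,\qquad u\in BV,
\]
where $K:L^1\to L^1$ is bounded and linear. In \cite{CGO}, $K$ is also positive and preserves integrals, but we will not need this. Taking $K$ to be the identity gives $F_1$.
\end{itemize}
As in \cite{CGO}, for $u\in BV$ we let $\mathcal V(u)$ be the set of vector fields $v\in L^\infty(\R^2;\R^2)$ such that
\begin{enumerate}
\item[(i)] $|v(x)|_\infty:=\max\{|v_1(x)|,|v_2(x)|\}\le1$ almost everywhere,
\item[(ii)] the distributional divergence $\dvg v$ belongs to $L^\infty$,
\item[(iii)] $-\int_{\R^2}u\,\dvg v=J(u)$.
\end{enumerate}

We address three questions. Numbered results of \cite{CGO} refer to the arXiv version that includes the errata.
\begin{enumerate}
\item Which signals are returned unchanged by the minimization?
\item For which $\lambda$ is a clean bar code returned unchanged?
\item Is a bar code still recovered after convolution with a known kernel?
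\end{enumerate}
The main results of \cite{CGO} are the answers to the first two: a characterization in terms of $\mathcal V$ \cite[Theorems 3.2 and 6.3]{CGO}, and the threshold $4/\omega$ \cite[Corollary 4.2]{CGO}. We prove them at full strength in Theorems~\ref{thm:char} and~\ref{thm:barcode}. Besides the Hahn--Banach theorem and $(L^1)^*=L^\infty$, we use only approximation by smooth functions, which is recalled in the appendix. The affirmative answer to Question 3 in \cite[Theorem 6.5]{CGO} is incorrect. Proposition~\ref{prop:false} disproves it and Theorem~\ref{thm:blur} replaces it.

The difficult part of the characterization is the existence of the vector field. In \cite{CGO} it is obtained from subdifferential calculus in the duals of $BV$ and of the space of Radon measures, followed by a blow-up argument and an approximation argument. Dabrock \cite[Theorem 3.7]{Dabrock} shortened this proof and extended the result for $F_1$ to general anisotropies and data, working in the same dual spaces. He notes that the result can also be derived from Duval's thesis \cite{Duval}. Our argument stays in $L^1$ and uses no subdifferentials. It reads the energy of a test function as a distance between two points of $(L^1)^3$, and condition (iii) appears as a case of equality. The underlying duality for the distance to a subspace is classical \cite[Section 5.8]{Luenberger}. The easy converse is the computation used in \cite{CGO}, which goes back to Meyer \cite{Meyer} and to Chan and Esedo\=glu \cite{CE}.

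For Question 2, the proof in \cite{CGO} builds a vector field by interpolating between the sides of the bar code, checks (iii) by the divergence theorem, and then applies the characterization. We replace all of this by a comparison of $J$ with difference quotients at scale $\omega$. That difference quotients are bounded by the variation is well known; see Galerne \cite{Galerne} for the geometric setting. That nothing is lost when bars and gaps are wider than the step is implicit in Goldman and Runa's work on stripe formation \cite[Lemmas 3.4 and 3.7]{GR}. We are not aware of an earlier use of these facts for exact recovery.

\section{Minimizers of $F_1$ and $F_3$}

We use two standard inequalities, both proved in Lemma~\ref{lem:app}. The first says that
\begin{equation}\label{eq:weak}
-\int_{\R^2}u\,\dvg v\le J(u)\qquad\text{for all $u\in BV$ and all $v$ satisfying (i) and (ii).}
\end{equation}
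The second, \eqref{eq:Jh} below, is needed only from Section~\ref{sec:barcodes} on.

\begin{lemma}\label{lem:HB}
Let $f\in L^1$ and let $u_0$ minimize $F_3$ over $BV$. Then there are $v\in\mathcal V(u_0)$ and $p\in L^\infty$ with $\|p\|_\infty\le1$ and $\dvg v=\lambda K^*p$, where $K^*:L^\infty\to L^\infty$ is the adjoint of $K$.
\end{lemma}

\begin{proof}
Put $m:=F_3(u_0)$. In $(L^1)^3$, normed by the sum of the three $L^1$ norms, consider the subspace and the point
\[
G:=\{(\partial_1\varphi,\partial_2\varphi,\lambda K\varphi):\varphi\in C_c^\infty\},\qquad b:=(0,0,\lambda f).
\]
The distance from $b$ to the element of $G$ given by $\varphi$ is $F_3(\varphi)\ge m$. Hence $g-tb\mapsto tm$ is a well-defined linear functional of norm at most $1$ on $G+\R b$. Extend it to $(L^1)^3$ by the Hahn--Banach theorem. The extension is integration against three functions $v_1,v_2,p$, each bounded by $1$, and
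\[
\int v\cdot\nabla\varphi+\lambda\int p\,K\varphi=0\quad\text{for all }\varphi\in C_c^\infty,\qquad\qquad-\lambda\int pf=m.
\]
The first identity says that $\dvg v=\lambda K^*p$, so $v$ satisfies (i) and (ii). The second identity and \eqref{eq:weak} now give
\begin{equation}\label{eq:chain}
m=-\int u_0\,\dvg v+\lambda\int p\,(Ku_0-f)\ \le\ J(u_0)+\lambda\|Ku_0-f\|_1=m.
\end{equation}
Both termwise estimates must therefore be equalities, and the first of them is (iii).
\end{proof}

\begin{theorem}\label{thm:char}
Let $u_0\in BV$.
\begin{enumerate}
\item[(a)] Let $f=Ku_0$. Then $u_0$ minimizes $F_3$ over $BV$ if and only if some $v\in\mathcal V(u_0)$ satisfies
\begin{equation}\label{eq:cond}
\left|\int_{\R^2}w\,\dvg v\right|\le\lambda\|Kw\|_1\qquad\text{for all }w\in BV.
\end{equation}
If the inequality is strict for all $w\ne0$, then $u_0$ is the only minimizer.
\item[(b)] Let $f=u_0$. Then $u_0$ minimizes $F_1$ over $BV$ if and only if some $v\in\mathcal V(u_0)$ satisfies $\|\dvg v\|_\infty\le\lambda$. If the inequality is strict, then $u_0$ is the only minimizer.
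\end{enumerate}
\end{theorem}

\begin{proof}
If $u_0$ is a minimizer, the field from Lemma~\ref{lem:HB} satisfies $\int w\,\dvg v=\lambda\int p\,Kw$, which gives \eqref{eq:cond}. Conversely, for $v\in\mathcal V(u_0)$ and $w\in BV$, \eqref{eq:weak} and (iii) give
\[
F_3(u_0+w)\ge-\int(u_0+w)\,\dvg v+\lambda\|Kw\|_1=F_3(u_0)+\lambda\|Kw\|_1-\int w\,\dvg v .
\]
This proves (a). Part (b) is the case where $K$ is the identity, since $BV$ is dense in $L^1$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:HB} allows arbitrary $f$, so it also contains \cite[Lemmas 3.1 and 6.1]{CGO}. For $F_1$, the second equality forced by \eqref{eq:chain} says that $\dvg v=\lambda\operatorname{sign}(u_0-f)$ almost everywhere on $\{u_0\ne f\}$. This is the additional condition in Dabrock's theorem.
\end{remark}

\section{$F_1$ and 2D bar codes}\label{sec:barcodes}

A \emph{bar code} is the characteristic function $z=\chi_S$ of a bounded set $S$ whose boundary is a finite union of simple closed polygons with horizontal and vertical sides. We write $z\in\mathcal B_\omega$, where $\omega>0$, if on every horizontal or vertical line all components of $S$ and of its complement have length at least $\omega$.

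For $h>0$ and $u\in L^1$ define
\[
\Delta_i^hu(x):=u(x+he_i)-u(x),\qquad J_h(u):=\frac1h\Big(\|\Delta_1^hu\|_1+\|\Delta_2^hu\|_1\Big).
\]
Then $J_h$ is a seminorm, and
\begin{equation}\label{eq:Jh}
J_h(u)\le J(u),\qquad\qquad J_h(u)\le\frac4h\,\|u\|_1 .
\end{equation}
The first bound is in Lemma~\ref{lem:app}, and the second is immediate. For a bar code the first bound is attained.

\begin{lemma}\label{lem:equal}
If $z\in\mathcal B_\omega$, then $J_\omega(z)=J(z)$.
\end{lemma}

\begin{proof}
Along almost every horizontal line, $z$ has finitely many jumps $t_1<\dots<t_N$, at least $\omega$ apart. Up to finitely many points, $z(t+\omega)\ne z(t)$ exactly on the disjoint intervals $(t_j-\omega,t_j)$. So the integral of $\frac1\omega|\Delta_1^\omega z|$ along the line is $N$. Integrating over all horizontal lines, and arguing likewise for vertical lines, we find that $J_\omega(z)$ is the total length of the sides of $S$. This length is $J(z)$.
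\end{proof}

\begin{theorem}\label{thm:barcode}
Let $f=z\in\mathcal B_\omega$. Then for all $u\in BV$,
\[
F_1(u)-F_1(z)\ge\Big(\lambda-\frac4\omega\Big)\|u-z\|_1 .
\]
In particular $z$ minimizes $F_1$ if $\lambda\ge4/\omega$, and it is the only minimizer if $\lambda>4/\omega$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:equal}, the triangle inequality and \eqref{eq:Jh},
\[
J(z)=J_\omega(z)\le J_\omega(u)+J_\omega(z-u)\le J(u)+\frac4\omega\|u-z\|_1 .\qedhere
\]
\end{proof}

The threshold cannot be lowered, since a single square of side $\omega$ has $F_1(z)=4\omega$ and $F_1(0)=\lambda\omega^2$.

\begin{corol}
The conclusions of Theorem~\ref{thm:barcode} also hold for $\overline{F_1}$ and $F_2$ on their domains.
\end{corol}

\begin{proof}
The functional $\overline{F_1}$ is a restriction of $F_1$. For binary $f$ and $0\le u\le1$ we have $|u-f|=f+(|1-f|-|f|)u$ pointwise, so $F_2=F_1-\lambda\|f\|_1$ on the domain of $F_2$.
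\end{proof}

\begin{remark}
Although no vector field was needed, the one asserted in \cite[Theorem 4.1]{CGO} can be written down. Set $v_i(x):=\frac1\omega\int_{-\omega}^0\Delta_i^\omega z(x+te_i)\,dt$. Then $|v_i|\le1$ and
\[
\partial_iv_i(x)=\frac{z(x+\omega e_i)-2z(x)+z(x-\omega e_i)}{\omega}.
\]
Hence $\|\dvg v\|_\infty\le4/\omega$ and $-\int z\,\dvg v=\frac1\omega\sum_i\int(\Delta_i^\omega z)^2=J_\omega(z)=J(z)$, so $v\in\mathcal V(z)$. To have $\|\dvg v\|_\infty$ exactly equal to $4/\omega$, add the corresponding field of a distant square of side $\omega$.
\end{remark}

\section{$F_3$ and 2D bar codes}

In this section $Ku=k*u$ with $k\in L^1$, and $f=k*z$ for a bar code $z$. Theorem 6.5 of \cite{CGO} asserts that $z\in\mathcal B_\omega$ minimizes $F_3$ whenever $k\ge0$, $\int k=1$ and $\lambda\ge4/\omega$. It rests on \cite[Lemma 6.4]{CGO}, whose proof uses the inequality
\[
\|k*(w\,\dvg v)\|_1\le\|\dvg v\|_\infty\|k*w\|_1 .
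\]
This can fail when $w$ changes sign. The assertion itself fails too, in two ways.

We say that $z$ has a \emph{corner contact} if near some point it is the characteristic function of two opposite quadrants. An example in $\mathcal B_1$ is given by the two squares $[0,1]^2\cup[-1,0]^2$. Below we use that, for a function which is constant on finitely many axis-parallel rectangles and zero elsewhere, $J$ is the sum over all sides of length times size of jump.

\begin{prop}\label{prop:false}
Let $\lambda\ge0$.
\begin{enumerate}
\item[(a)] If $z$ is the characteristic function of $[0,1]^2$, $L>\max\{1,\lambda\}$ and $k=L^{-2}\chi_{[0,L]^2}$, then $z$ does not minimize $F_3$.
\item[(b)] If $z$ is a bar code with a corner contact, then there is no $k\in L^1$ for which $z$ minimizes $F_3$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $u:=z+\frac12\Delta_1^1z$, which equals $\frac12\chi_{[-1,1]\times[0,1]}$ almost everywhere. Then $J(u)=3$ and $\|k*(u-z)\|_1\le\frac12\|\Delta_1^1k\|_1=1/L$. So $F_3(u)\le3+\lambda/L<4=F_3(z)$.

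(b) After a translation and a reflection, $z=\chi_{\{x_1x_2>0\}}$ near the origin. Let $a>0$ be maximal such that $z=1$ just above and $z=0$ just below the segment $(0,a)\times\{0\}$. Take $\varepsilon>0$ so small that no vertex of $S$ has $0<|x_2|\le\varepsilon$, and put
\[
R:=(0,a)\times(0,\varepsilon),\qquad u:=z+\tfrac12\Delta_2^\varepsilon\chi_R .
\]
Thus $u=\frac12$ on the rectangle $(0,a)\times(-\varepsilon,\varepsilon)$ and $u=z$ elsewhere.

The unit jump across the segment has been split into two half jumps, so the horizontal sides contribute as much to $J(u)$ as to $J(z)$. Each vertical end of the rectangle contributes $\varepsilon$ to $J(u)$. To $J(z)$, the left end contributes $2\varepsilon$, and the right end contributes at least $\varepsilon$ because $a$ is maximal. Hence $J(u)\le J(z)-\varepsilon$. On the other hand, translation is continuous in $L^1$, so
\[
\|k*(u-z)\|_1=\tfrac12\|(\Delta_2^\varepsilon k)*\chi_R\|_1\le\tfrac12\,a\varepsilon\,\|\Delta_2^\varepsilon k\|_1=o(\varepsilon).
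\]
Therefore $F_3(u)<F_3(z)$ for small $\varepsilon$.
\end{proof}

If corner contacts and wide kernels are both excluded, the proof of Theorem~\ref{thm:barcode} goes through. Write $\partial_iz=\mu_i^+-\mu_i^-$, where $\mu_i^+$ and $\mu_i^-$ are length measure on the sides across which $z$ increases and decreases, respectively, in the direction $e_i$. The total mass of these four measures is $J(z)$. We say that $z$ has \emph{clearance} $d>0$ if
\[
|x-y|_\infty\ge d\qquad\text{for all }x\in\supp\mu_i^+,\ y\in\supp\mu_i^-,\ i=1,2 .
\]
These compact supports can meet only at a corner contact, so every bar code without corner contacts has some clearance. If such a bar code is a union of cells of a square grid of mesh $\omega$, it has clearance $\omega$.

\begin{theorem}\label{thm:blur}
Let the bar code $z$ have clearance $d$. Let $k\ge0$, with $\int k=1$, vanish outside an axis-parallel square of side $r<d$, and let $f=k*z$. Then $z$ minimizes $F_3$ if $\lambda\ge4/(d-r)$, and it is the only minimizer if $\lambda>4/(d-r)$.
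\end{theorem}

\begin{proof}
Put $h:=d-r$ and $k_i:=\int_0^hk(\cdot+te_i)\,dt$. This function is nonnegative, has integral $h$, and vanishes almost everywhere outside an open axis-parallel square $Q_i$ of side $d$. We have
\[
\Delta_i^h(k*z)=k_i*\partial_iz=k_i*\mu_i^+-k_i*\mu_i^- .
\]
The two terms on the right are nonnegative and are carried by the sets $\supp\mu_i^\pm+Q_i$, which are disjoint. There is thus no cancellation, and $J_h(k*z)=J(z)$. For $u\in BV$, Young's inequality and \eqref{eq:Jh} give $J_h(k*u)\le J_h(u)\le J(u)$. Hence
\[
J(z)=J_h(k*z)\le J_h(k*u)+J_h(k*(z-u))\le J(u)+\frac4h\|k*(u-z)\|_1 ,
\]
that is, $F_3(u)-F_3(z)\ge(\lambda-4/h)\|k*(u-z)\|_1$.

For uniqueness it remains to note that $K$ is injective on $L^1$. Indeed, $\hat k$ is real analytic and not identically zero, so it is nonzero on a dense set. If $k*w=0$, the continuous function $\hat w$ therefore vanishes identically.
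\end{proof}

\section{Discussion}

The proof of Lemma~\ref{lem:HB} uses only that $F_3(\varphi)$ is the $L^1$ norm of an affine function of $\varphi$. The proof of Theorem~\ref{thm:barcode} uses only that the jumps of a binary function are $\omega$ apart on almost every axis-parallel line. Neither proof depends on the other.

With blurring, the relative position of sides of opposite orientation matters as well. Holler and Wirth \cite{HW} met a similar phenomenon in recovering rectilinear images from finitely many Fourier coefficients. They assume that the jumps along each vertical or horizontal line have a single sign, and they expect some condition of this kind to be necessary. Clearance is a local condition in the same spirit, and Proposition~\ref{prop:false}(b) shows that for $F_3$ it cannot be dropped. We have not determined the best threshold in Theorem~\ref{thm:blur}, nor which kernels of wider support allow exact recovery.

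\appendix
\section{Properties of the anisotropic total variation}

\begin{lemma}\label{lem:app}
Let $u\in BV$, let $h>0$, and let $v$ satisfy (i) and (ii). Then
\[
-\int_{\R^2}u\,\dvg v\le J(u)\qquad\text{and}\qquad J_h(u)\le J(u).
\]
\end{lemma}

\begin{proof}
For smooth $\varphi$, integration by parts in \eqref{eq:J} gives $J(\varphi)=\|\partial_1\varphi\|_1+\|\partial_2\varphi\|_1$. For $\varphi\in C_c^\infty$ the two inequalities then follow from
\[
-\int\varphi\,\dvg v=\int v\cdot\nabla\varphi\qquad\text{and}\qquad\Delta_i^h\varphi=\int_0^h\partial_i\varphi(\cdot+te_i)\,dt .
\]
Both left-hand sides in the statement are continuous in $u\in L^1$. So it suffices to find $\varphi_n\in C_c^\infty$ with $\varphi_n\to u$ in $L^1$ and $\limsup J(\varphi_n)\le J(u)$.

Let $\rho_n$ be standard mollifiers. Then $\rho_n*u\to u$ in $L^1$, and moving $\rho_n$ onto the test field in \eqref{eq:J} shows that $J(\rho_n*u)\le J(u)$. In particular $\rho_n*u\in W^{1,1}$. Multiplying it by a sufficiently wide cutoff gives $\varphi_n\in C_c^\infty$ within $1/n$ of it in $W^{1,1}$, as required.
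\end{proof}

\end{document}
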